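# Beating the Minimax Rate for Learning Nash Equilibria in Generic Decision-Dependent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider games in which each agent's data respond to the joint action through an unknown function in a kernel class. For strongly monotone games of this kind, Zhu, Fang and Yang learn the Nash equilibrium from $T$ deployments with mean squared error $\mathcal O(T^{-(\beta-\alpha)/(\beta-\alpha+2)})$. We show that strong monotonicity, and the worst-case behavior of the class, can be avoided in generic games. We introduce Performative Residual Zooming (`PRZ`), an algorithm whose error is governed by the regularity of the response around the equilibria. It has a larger exponent on every strongly monotone game, and retains that exponent for almost every linear tilt of any convex game with Lipschitz gradients. For responses with $s$ Sobolev derivatives in dimension $d$, its error is $\mathcal O(T^{-(1-1/s)})$ for almost every tilt whose equilibria are interior. This exponent is independent of $d$. For $s>2$ it is sharp and exceeds the minimax exponent. We also obtain sharp rates outside exceptional sets of prescribed Hausdorff dimension. Finally, for every kernel class with Lipschitz gradients, we determine the optimal error averaged over tilts up to a constant factor.

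## 1 Introduction

When a platform changes its prices, its customers respond, and the data collected afterwards reflect that response. Performative prediction (Perdomo et al., 2020) models this effect for one decision maker, and decision-dependent games (Narang et al., 2022) model it for several. An agent's gradient then contains the derivative of the response, which must be learned from noisy observations.

Zhu, Fang and Yang (2023) treat this problem nonparametrically. Their main result, Theorem 4.19, assumes a strongly monotone game, a response in the power space $\mathcal H^\beta$ of a reproducing kernel Hilbert space (RKHS) with $\beta\le2$, and a bounded Lipschitz power kernel $K^\alpha$ with $\alpha\le1$ and $\alpha<\beta$. It states that their algorithm `OPGD` has mean squared error $\mathcal O(T^{-(\beta-\alpha)/(\beta-\alpha+2)})$. In this paper we strengthen that theorem.

Two things limit a guarantee of this form: (i) strong monotonicity is a global condition on an unknown map, and (ii) the guarantee must cover a response whose roughest point coincides with the equilibrium. The second limit is information-theoretic, so better tuning cannot remove it. We show that both can be avoided outside a null set of games. To make this precise, we fix an arbitrary game and *tilt* it by adding a linear term, such as a per-unit cost, to each loss.

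### 1.1 Major Contributions

We first prove a bound for individual games (Theorem 4.3). It requires only finitely many equilibria and an error bound. These properties hold for every strongly monotone game, and for almost every tilt of a convex game with Lipschitz gradients, monotone or not.

In the RKHS setting, this gives the exponent $(\beta-\alpha)/\beta$ for all such games and all $\beta>\alpha$. That is the usual bias–variance exponent for a derivative at a point, and we regard it as a baseline. For almost every tilt with interior equilibria, we improve it to $(\beta-\gamma)/(\beta-\gamma+\alpha)$, where $\gamma\le\alpha$ controls gradients only in $L^2$ (Theorem 4.8).

Our main results concern what can be gained beyond the minimax rate. For Sobolev responses, put $s_k=s-(d-k)/2$. We attain the exponent $1-1/s_k$ outside a set of zero $k$-dimensional Hausdorff measure (Theorem 4.9). When $s_k\ge2$, no learner can improve this rate by any prescribed vanishing factor (Theorem 4.10). One version of `PRZ` attains all these rates at once, up to logarithms. The table compares the exponents when $\mathcal H$ is the Sobolev space of order $s\ge2+d/2$ and $\beta=1$.

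| Guarantee | Exponent | $d=10,\ s=7$ |
|---|---|---|
| `OPGD`, strongly monotone games | below $\frac{s-1-d/2}{3s-1-d/2}$ | below $1/15$ |
| Best possible for all strongly monotone games | $1-\frac1{s-d/2}$ | $1/2$ |
| `PRZ`, almost every tilt with interior equilibria, no monotonicity | $1-\frac1s$ | $6/7$ |

Finally, for an arbitrary Hilbert class with Lipschitz gradients, we characterize the optimal error averaged over tilts, with no logarithmic gap (Theorem 4.11).

### 1.2 Related Work

**Performative prediction.** Narang et al. (2022) learn Nash equilibria under linear responses. Wood et al. (2024) analyze a plug-in method for parametric responses under strong monotonicity and leave merely monotone games open. Zhang, Hou and Zhang (2026) study inference for strongly monotone performative games. Zhu et al. (2023) is the closest work, and we use its model.

**Learning in continuous games.** Derivative-free methods reach mean squared error of order $T^{-1/2}$ in smooth strongly monotone games (Lin et al., 2021; Drusvyatskiy et al., 2022). For strongly convex minimization, the exponent $1-1/s$ is classical under *uniform Hölder* smoothness of order $s$ (Polyak and Tsybakov, 1990; Akhavan et al., 2024; Zhang, Wu et al., 2026). A Sobolev function is only guaranteed Hölder smoothness up to $s-d/2$, so those results do not give ours. Without convexity, worst-case exponents depend on $d$ even on Hölder classes (Paquier et al., 2026).

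Genericity under tilts goes back to Spingarn and Rockafellar (1979); see also Drusvyatskiy et al. (2016). Proposition 4.1 applies their type of argument to the normal map of Robinson (1992). Cortild and Cartis (2026) study optimization complexity under random quadratic perturbations.

**Learning with kernels.** Fischer and Steinwart (2020) give power-norm rates for kernel regression. The improved smoothness of Sobolev functions outside small sets is a known phenomenon (Calderón and Zygmund, 1961; Dorronsoro, 1985; Jaffard, 2000), as is the passage from pointwise oracle bounds to integrated risk (Goldenshluger and Lepski, 2008). Our contribution is to exploit these at an unknown equilibrium that is located adaptively, and to prove matching lower bounds. The quantity in Theorem 4.11 is a version of the approximation problem of Stechkin (1967), and our duality argument is in the spirit of Donoho (1994). Lower bounds for one fixed function follow the approach of Antos et al. (2000).

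**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $B(x,r)$ for a closed ball, and $\Pi$ for projection onto $\mathcal X$. Integrals, averages $\operatorname{avg}$, the norm $\|\cdot\|_{L^2}$ and "almost every" refer to Lebesgue measure unless stated otherwise. The $k$-dimensional Hausdorff measure is $\mathfrak m_k$; only the empty set is $\mathfrak m_0$-null. The space $W^s$ consists of restrictions to $\mathcal X$ of functions in the $L^2$ Sobolev space of order $s$ on $\mathbb R^d$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ never depend on $T$.

## 2 Preliminaries and Problem Formulation

Agent $i\in[n]$ chooses $x_i$ in a compact convex set $\mathcal X_i$ to minimize
$$\mathcal L_i(x)=\mathbb E_{z_i\sim\mathcal D_i(x)}\,\ell_i(x,z_i).$$
Let $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$. After passing to affine hulls, translating and rescaling, we assume that $\operatorname{diam}\mathcal X\le1$ and $B(0,\varrho)\subset\mathcal X$ for some $\varrho>0$. By convexity, for $x\in\mathcal X$ and $0<r\le1$,
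$$B^\circ(x,r):=B((1-r)x,\varrho r)\ \subset\ B_{\mathcal X}(x,r):=B(x,r)\cap\mathcal X.\tag{2.1}$$

The losses are known and the maps $\mathcal D_i$ are not. A *deployment* of $x\in\mathcal X$ returns fresh data $(z_1,\dots,z_n)$. A learner makes at most $T$ adaptively chosen deployments and outputs $\widehat x_T\in\mathcal X$.

**Assumption 2.1.** (Parametric assumption). The data are $z_i=f_i(x)+\epsilon_i\in\mathbb R^p$, where the noise is centered and its law does not depend on $x$. The response $f=(f_1,\dots,f_n)$ is differentiable with bounded derivative. The gradient map $H=(\nabla_i\mathcal L_i)_{i\in[n]}$ is given by the chain rule:
$$H_i(x)=\mathbb E\big[\nabla_i\ell_i(x,z_i)+(\partial f_i(x)/\partial x_i)^\top\nabla_{z_i}\ell_i(x,z_i)\big].\tag{2.2}$$

**Assumption 2.2.** (Convexity, smoothness and moments). Each $\mathcal L_i$ is convex in $x_i$, and $H$ is $L$-Lipschitz. For some $G\ge1$ and all $x\in\mathcal X$,
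$$\mathbb E\sum_i\|z_i\|^2\le G^2,\qquad \mathbb E\sum_i\big(\|\nabla_i\ell_i(x,z_i)\|^2+\|\nabla_{z_i}\ell_i(x,z_i)\|^2\big)\le G^2.$$

Both assumptions are in force throughout. They follow from the hypotheses of Theorem 4.19 of Zhu et al. (2023). Indeed, those hypotheses bound $f$, its derivative, $H$, the mean of $\nabla_{z_i}\ell_i$ and all the variances. Equation (2.2) then bounds the mean of $\nabla_i\ell_i$.

By convexity, the set $\mathcal E$ of Nash equilibria is the zero set of the residual
$$R(x)=x-\Pi(x-H(x)).$$
It is nonempty by Brouwer's theorem. We measure performance by
$$\mathrm{err}_T=\mathbb E\operatorname{dist}(\widehat x_T,\mathcal E)^2.$$
The game is *$\tau$-strongly monotone*, for $\tau>0$, if $\langle H(x)-H(x'),x-x'\rangle\ge\tau\|x-x'\|^2$ on $\mathcal X$. We use a weaker property.

**Definition 2.3.** (Regular game). A game is regular if $\mathcal E$ is finite and there is $\kappa\ge1$ such that $\operatorname{dist}(x,\mathcal E)\le\kappa\|R(x)\|$ for all $x\in\mathcal X$.

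**Definition 2.4.** (Tilt). The tilt $\theta\in\mathbb R^d$ replaces $\ell_i$ by $\ell_i-\langle\theta_i,x_i\rangle$, and hence $H$ by $H-\theta$. A tilt is *interior* if all equilibria of the tilted game lie in $\operatorname{int}\mathcal X$.

A tilt leaves $f$, $L$ and strong monotonicity unchanged, and increases $G$ by at most $\|\theta\|$. For a strongly monotone game, the interior tilts form the set $H(\operatorname{int}\mathcal X)$, which has positive measure.

**Example 2.5.** (Unit costs). Suppose that $x_i$ lists the fleet capacity that platform $i$ assigns to several districts, and that $z_i$ is the resulting demand. Changing the cost per unit of capacity is a tilt. A statement about almost every tilt therefore covers each fixed demand function at almost all unit costs.

### 2.1 A Look at the Worst Case: Why Is It Rare?

The following picture is only motivation. A bump of width $h$ and height $h^{s-d/2}$ has $W^s$ norm of order one. If its height is below $T^{-1/2}$, no learner can detect it, yet it moves an equilibrium inside it by about $h^{s-d/2-1}$. This gives the exponent $1-1/(s-d/2)$. However, a tilt moves the equilibrium away from the bump. Disturbing most tilts requires about $h^{-d}$ bumps, and the norm constraint then reduces their height to $h^s$.

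It is not enough to estimate the derivative of $f$ well in $L^2$. The iterates of a learner depend on the data and may concentrate exactly where the estimate is poor. We avoid this by estimating averages of $H$ over balls whose radius matches the current uncertainty about the equilibria.

## 3 The `PRZ` Algorithm

Section 3.1 constructs the gradient estimates, and Section 3.2 uses them to locate equilibria.

### 3.1 Estimating the Performative Gradient

A *stencil* is a measurable family $\mu=(\mu_x)_{x\in\mathcal X}$ of finite $\mathbb R^d$-valued measures on $\mathcal X$ whose *weight*
$$v(x)=1+\|\mu_x\|_{\rm TV}$$
belongs to $L^2(\mathcal X)$. It approximates $\nabla g(x)$ by $\mu g(x)=\int g\,d\mu_x$. Applying it to each coordinate of $f$, define its *bias* by
$$b(x)=\|\nabla f(x)-\mu f(x)\|.$$
Write $\mu_x(du)=w_x(u)\,p_x(du)$, where $p_x$ is a probability measure and $\|w_x(u)\|=\|\mu_x\|_{\rm TV}$.

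Fix $x\in\mathcal X$ and $0<r\le1$, and let $\bar v=\operatorname{avg}_{B_{\mathcal X}(x,r)}v$. To obtain one gradient sample, draw $X\in B_{\mathcal X}(x,r)$ with density proportional to $v$, and then draw $U\sim p_X$. Deploy $X$ and $U$, observe $z$ and $y$ respectively, and form
$$\widehat h=\frac{\bar v}{v(X)}\Big(\nabla_i\ell_i(X,z_i)+(w_X(U))_i\,\langle y_i,\nabla_{z_i}\ell_i(X,z_i)\rangle\Big)_{i\in[n]}.\tag{3.1}$$
Here $(w_X(U))_i$ is the block belonging to agent $i$.

Take $m$ independent batches of $N=\lceil16G^4\bar v^2/r^2\rceil$ samples. Around each batch mean, find the smallest ball containing more than half of the batch means. Let $\widehat H(x)$ be a batch mean for which this ball is smallest. This is the metric median of means; see Hsu and Sabato (2016). It uses $2mN$ deployments.

### 3.2 Zooming on the Residual

Put $r_j=2^{-j}$, fix a maximal $r_j$-separated subset $\mathcal P_j$ of $\mathcal X$, and let $\mathcal S_0=\{0\}$. Stage $j\ge1$ has three steps.

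(i) (Refinement). Set $\mathcal C_j=\{x\in\mathcal P_j:\operatorname{dist}(x,\mathcal S_{j-1})\le3r_j\}$.

(ii) (Estimation). For each $x\in\mathcal C_j$, compute $\widehat H(x)$ with radius $r_j$ and
$$m=1+\lceil2\max\{0,\log_2(1/q)\}\rceil,\qquad q=\bar v^2/(Tr_j^2).$$

(iii) (Elimination). Set $\mathcal S_j=\{x\in\mathcal C_j:\|x-\Pi(x-\widehat H(x))\|\le(2L+6)r_j\}$.

The algorithm stops if $\mathcal S_j$ is empty or if the next stage would exceed the budget $T$. It outputs a point of the last nonempty set $\mathcal S_j$.

The *adaptive version* takes a sequence of stencils $(\mu^l)_{l\ge0}$. With $J_T=\lfloor\frac12\log_2(T/\log^3T)\rfloor$, it runs at most $J_T$ stages. At stage $j$ it uses the stencil $\mu^{J_T-j}$ and $m=\lceil2\log_2T\rceil$.

Successive refinement is familiar from Lipschitz bandits (Kleinberg et al., 2008). Shrinking search regions were used for adaptation by Juditsky and Nesterov (2014).

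**Comparison with Zhu et al. (2023).** An iteration of `OPGD` makes between $2$ and $2n$ deployments, so rates in iterations and in deployments agree. Restarting `PRZ` with doubling budgets gives an anytime method with the same polynomial rates. `PRZ` needs the upper bounds $L$ and $G$, but not $\tau$, $\kappa$ or $|\mathcal E|$. Unlike the update of `OPGD`, its elimination step pools the agents' gradient estimates.

## 4 Theoretical Results

We begin with two facts about tilts, proved in Appendix C.

**Proposition 4.1.** (Sufficient conditions for regularity). A $\tau$-strongly monotone game is regular, with $|\mathcal E|=1$ and $\kappa=(1+L)/\tau$. For an arbitrary game, almost every tilt is regular.

**Lemma 4.2.** (Equilibria avoid small sets). Let $\mathcal N\subset\mathcal X$ satisfy $\mathfrak m_k(\mathcal N)=0$.

(i) The tilts with an equilibrium in $\mathcal N\cap\operatorname{int}\mathcal X$ form an $\mathfrak m_k$-null set.

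(ii) If $\mathcal X$ is a polytope and $\Phi$ is a face of dimension at least $k$, the tilts with an equilibrium in $\mathcal N\cap\operatorname{relint}\Phi$ form a Lebesgue-null set.

For $x\in\mathcal X$, define the maximal function $\mathsf Mu(x)=\sup_{r>0}\operatorname{avg}_{B_{\mathcal X}(x,r)}|u|$.

**Theorem 4.3.** (General convergence guarantee). For every regular game, every stencil and every $T\ge1$, `PRZ` satisfies
$$\mathrm{err}_T\le C\max_{x^*\in\mathcal E}\Big\{\mathsf Mb(x^*)^2+\frac{\mathsf Mv(x^*)^2}{T}\Big\},$$
where $C$ depends only on $d,\varrho,L,G,\kappa$ and $|\mathcal E|$.

The proof is in Appendix B.1. To derive rates, we consider sequences of stencils.

**Definition 4.4.** (Order). Let $(\mu^l)_{l\ge0}$ be stencils with biases $b_l$ and weights satisfying $\sup_xv_l(x)\lesssim2^l$. The sequence has order $\nu>0$ at $x$ if $\sup_l2^{l\nu}\mathsf Mb_l(x)<\infty$.

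**Corollary 4.5.** (Rates). Suppose that the game is regular and that $(\mu^l)$ has order $\nu$ at every equilibrium. Then `PRZ` with the stencil of index $l=\lfloor\log_2T/(2\nu+2)\rfloor$ satisfies
$$\mathrm{err}_T=\mathcal O\big(T^{-\nu/(\nu+1)}\big).$$
The adaptive version, which does not use $\nu$, satisfies $\mathrm{err}_T=\mathcal O((\log^3T/T)^{\nu/(\nu+1)})$.

See Appendix B.2. When both bounds hold, we say that `PRZ` *attains the exponent* $\nu/(\nu+1)$. The constants may depend on the game and its tilt, and $G$ is understood to be valid for the tilted game.

### 4.1 Convergence Rate in the RKHS Setting

Let $K$ be a Mercer kernel and $\rho$ a probability measure with full support on $\mathcal X$. Let $\lambda_j$ be the positive eigenvalues of $K$, with eigenfunctions $e_j\in C^1(\mathcal X)$ orthonormal in $L^2(\rho)$. The power space $\mathcal H^\beta$ consists of the functions $g=\sum_jg_je_j$ with $\|g\|_\beta^2=\sum_j\lambda_j^{-\beta}g_j^2<\infty$.

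**Assumption 4.6.** (Source condition). Each coordinate of $f$ lies in $\mathcal H^\beta$.

**Assumption 4.7.** (Gradients of the kernel). There are $0<\gamma\le\alpha$ and $\xi>0$ such that, for every finite combination $g$ of eigenfunctions,
$$\sup_x\sum_j\lambda_j^\alpha\|\nabla e_j(x)\|^2\le\xi^2,\qquad\|\nabla g\|_{L^2}\le\xi\|g\|_\gamma.$$

By Parseval's identity, the first inequality is the Lipschitz kernel assumption of Zhu et al. (2023), up to the value of $\xi$. It implies the second with $\gamma=\alpha$, so the second adds no restriction. A smaller $\gamma$ is often available. If $\mathcal H=W^s$ and $\rho$ is uniform, then $\mathcal H^\alpha=W^{\alpha s}$ for $\alpha\le1$. In that case the first inequality requires $\alpha>(1+d/2)/s$, while the second holds with $\gamma=1/s$.

Put $t_l=4^{-l/\alpha}$ and define the *spectral stencils*
$$\mu^l_x(du)=\sum_{\lambda_j\ge t_l}\nabla e_j(x)\,e_j(u)\,\rho(du).$$

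**Theorem 4.8.** (Convergence in the RKHS setting). Let Assumptions 4.6 and 4.7 hold with $\beta>\alpha$, and use the spectral stencils.

(i) `PRZ` attains the exponent $(\beta-\alpha)/\beta$ on every regular game. This covers every strongly monotone game and almost every tilt of an arbitrary game.

(ii) For almost every interior tilt, `PRZ` attains the exponent $(\beta-\gamma)/(\beta-\gamma+\alpha)$.

If $\rho$ has a density bounded away from zero, part (ii) requires only $\beta>\gamma$.

The proof is in Appendix B.3. Throughout the range considered by Zhu et al. (2023),
$$\frac{\beta-\alpha}{\beta-\alpha+2}<\frac{\beta-\alpha}{\beta}\le\frac{\beta-\gamma}{\beta-\gamma+\alpha},$$
and the last inequality is strict when $\gamma<\alpha$. Part (ii) also reaches the range $\gamma<\beta\le\alpha$, where their theorem gives no rate.

### 4.2 Convergence Rate in the Sobolev Setting

For Sobolev classes, which include the RKHS of a Matérn kernel, local exploration does better. Fix an integer $D\ge1$. The *local stencil* $\mu^l$ is defined by $\mu^lg(x)=\nabla P(x)$, where $P$ is the orthogonal projection of $g$ in $L^2(B^\circ(x,2^{-l}))$ onto polynomials of degree at most $D$.

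**Theorem 4.9.** (Convergence in the Sobolev setting). Suppose that each coordinate of $f$ lies in $W^s$. Let $k\in[0,d]$ satisfy $s_k=s-(d-k)/2>1$, and use the local stencils with $D\ge\lfloor s\rfloor$. There is an $\mathfrak m_k$-null set $\mathcal N_k\subset\mathcal X$, independent of the losses, such that `PRZ` attains the exponent $1-1/s_k$ whenever the game is regular and $\mathcal E\cap\mathcal N_k=\varnothing$. In particular, this exponent is attained in each of the following cases.

(i) For $k=d$, at almost every interior tilt, without monotonicity. The exponent is $1-1/s$.

(ii) For $k=0$, on every regular game.

(iii) For a strongly monotone game, at $\mathfrak m_k$-almost every interior tilt.

(iv) For a polytope $\mathcal X$, at almost every tilt whose equilibria lie in relative interiors of faces of dimension at least $k$.

The proof is in Appendix B.4. The adaptive version does not depend on $k$ and needs only an upper bound on $s$.

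For lower bounds we use the *test games*
$$\ell_i(x,z_i)=\tfrac12\|x_i\|^2+z_i,\qquad z_i=g(x)+\epsilon_i,\tag{4.1}$$
where the $\epsilon_i$ are independent standard normal variables and $\nabla g$ is $\frac12$-Lipschitz. For $p>1$, pad the data with zeros. The map $H(x)=x+\nabla g(x)$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz. A learner may know everything except $g$. It may be randomized, and may depend on $T$ and measurably on $\theta$. Denote its error by $\mathrm{err}_T(g,\theta)$.

**Theorem 4.10.** (Sharpness). Let $k\in[0,d]$ and $s_k\ge2$. For every learner and every positive sequence $\eta_T\to0$, there are a test game with $g\in W^s$ and a set of interior tilts of positive $\mathfrak m_k$-measure on which
$$\limsup_{T\to\infty}\frac{\mathrm{err}_T(g,\theta)}{\eta_T\,T^{-(1-1/s_k)}}=\infty.$$

See Appendix B.5. The case $k=0$ identifies $1-1/(s-d/2)$ as the worst-case exponent when $s\ge2+d/2$. For smaller $s$, inclusion of Sobolev spaces shows that the worst-case exponent is at most $1/2$. Hence Theorem 4.9(i) beats the minimax rate by a power of $T$ for every $s>2$ and every $d$.

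### 4.3 Optimal Average Rate for a General Kernel

Let $\mathcal G$ be a Hilbert space of functions on $\mathcal X$ containing a nonconstant function. Suppose that every $g$ in its unit ball $\mathbb B$ satisfies $\|g\|_\infty\le1$ and $\|\nabla g\|_\infty\le1$, and has a $1$-Lipschitz gradient. After rescaling the norm, this covers every power space that embeds continuously in $C^{1,1}(\mathcal X)$ and contains a nonconstant function.

Fix $0<\tau\le\frac12$, $L\ge\frac32$ and $G^2\ge2n$. Let $\mathfrak G$ be the class of $\tau$-strongly monotone games with these constants whose response coordinates lie in $\mathbb B$. Define
$$\mathfrak M_T=\inf_{\text{learners}}\ \sup_{\mathfrak G}\int_{H(\operatorname{int}\mathcal X)}\mathrm{err}_T(\theta)\,d\theta,$$
where the learner is run separately for each tilt, and
$$\mathcal R_T=\inf_{\text{stencils }\mu}\Big\{\sup_{g\in\mathbb B}\|\nabla g-\mu g\|_{L^2}^2+\frac{\|v\|_{L^2}^2}{T}\Big\}.$$

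**Theorem 4.11.** (Optimal average rate). We have $\mathfrak M_T\asymp\mathcal R_T$ for $T\ge1$, and `PRZ` attains this order.

The proof is in Appendix B.6. In $\mathcal R_T$, the supremum over $g$ stands outside the integral over $x$. This is the source of the gain: one response must be difficult at many locations at once.

## 5 Conclusion and Discussion

We have improved the nonparametric guarantee for decision-dependent games in its hypotheses and in its rate. Strong monotonicity is unnecessary for almost every tilt. On Sobolev classes, generic interior equilibria can be learned faster than the minimax rate, with a sharp exponent that does not depend on the dimension.

The results have limits. Our constants are exponential in $d$, and the almost-everywhere constants depend on the tilt. The fastest rate requires interior equilibria, and we do not prove that the boundary rates in Theorem 4.9(iv) are sharp. We also leave open whether an uncoupled gradient method can attain the generic rates.

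## A Preliminary

### A.1 Facts from Real Analysis

We use the following standard results; see Mattila (1995).

(F1) A $\lambda$-Lipschitz map multiplies $\mathfrak m_k$ by at most $\lambda^k$. A Lipschitz map $\mathbb R^d\to\mathbb R^d$ sends the set where its derivative is undefined or singular to a Lebesgue-null set.

(F2) Every family of balls with bounded positive radii has a countable disjoint subfamily whose fivefold dilations cover the whole family.

(F3) We have $\|\mathsf Mu\|_{L^2}\le C(d,\varrho)\|u\|_{L^2}$. This is the Hardy–Littlewood inequality combined with (2.1).

(F4) For each $k\in[0,d]$, every ball contains a compact set $\Theta$ with $0<\mathfrak m_k(\Theta)<\infty$ that can be covered by $\mathcal O(h^{-k})$ balls of radius $h$, for all $0<h\le1$. A point, a self-similar Cantor set or a cube serves.

### A.2 Lemma for the Gradient Estimate

**Lemma A.1.** With probability at least $1-2^{-m}$, the estimate of Section 3.1 satisfies
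$$\|\widehat H(x)-H(x)\|\le(L+3)r+G\operatorname{avg}_{B_{\mathcal X}(x,r)}b.$$

*Proof.* Given $X$, the observation $z$ is independent of $(U,y)$. By (2.2), the vector in parentheses in (3.1) has conditional mean within $Gb(X)$ of $H(X)$. Its conditional root mean square is at most $G+G^2\|\mu_X\|_{\rm TV}\le G^2v(X)$. The factor $\bar v/v(X)$ converts expectation over $X$ into a uniform average. Hence
$$\|\mathbb E\widehat h-H(x)\|\le Lr+G\operatorname{avg}_{B_{\mathcal X}(x,r)}b,\qquad\mathbb E\|\widehat h\|^2\le G^4\bar v^2.$$

Call a batch mean good if it is within $r$ of $\mathbb E\widehat h$. By Chebyshev's inequality, it is bad with probability at most $1/16$. So more than half are good, except with probability at most $2^m16^{-m/2}=2^{-m}$. In that case, the ball of radius $2r$ around any good mean contains a majority. The selected ball therefore has radius at most $2r$ and contains a good mean. Its center is within $3r$ of $\mathbb E\widehat h$. □

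### A.3 Lemma for the Test Games

Let $x_g(\theta)$ be the equilibrium of (4.1) under the tilt $\theta$.

**Lemma A.2.** Consider two test games $g,g'$. Put $x=x_g(\theta)$, $x'=x_{g'}(\theta)$ and $\Delta=\|\nabla(g'-g)(x)\|$.

(i) We have $\|x-x'\|\le2\Delta$. The map $\theta\mapsto x_g(\theta)$ is $2$-Lipschitz.

(ii) The laws of $\widehat x_T$ in the two games have total variation distance at most $\frac12\sqrt{nT}\|g-g'\|_\infty$.

(iii) If $x,x'\in\operatorname{int}\mathcal X$ and $\|g-g'\|_\infty\le(nT)^{-1/2}$, then $\mathrm{err}_T(g,\theta)+\mathrm{err}_T(g',\theta)\ge\Delta^2/9$.

*Proof.* Let $H,H'$ be the two gradient maps. Adding the variational inequalities for $x$ and $x'$ gives
$$\tfrac12\|x-x'\|^2\le\langle H'(x)-H'(x'),x-x'\rangle\le\langle H'(x)-H(x),x-x'\rangle.$$
This proves the first claim of (i). A change of tilt changes the gradient map by a constant, so the second claim follows too.

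Each deployment contributes at most $n\|g-g'\|_\infty^2/2$ to the Kullback–Leibler divergence, however it is chosen. The chain rule and Pinsker's inequality give (ii).

In (iii) we have $H(x)=H'(x')=\theta$, so $\Delta=\|H'(x)-H'(x')\|\le\frac32\|x-x'\|$. The two laws share mass at least $\frac12$, and $\|y-x\|^2+\|y-x'\|^2\ge\frac12\|x-x'\|^2$ for all $y$. The sum of the errors is thus at least $\frac14\|x-x'\|^2\ge\Delta^2/9$. □

## B Proofs of Main Theorems

### B.1 Proof of Theorem 4.3

Put $b_*=\max_{\mathcal E}\mathsf Mb$, $v_*=\max_{\mathcal E}\mathsf Mv$, and
$$\Lambda=(3L+10)\kappa,\qquad C_1=|\mathcal E|(4\Lambda+7)^d,\qquad C_2=\big((2\Lambda+4)/\varrho\big)^d.$$
Let $A_j$ be the event that stages $1,\dots,j$ are run and that, for every $0\le t\le j$,

- each equilibrium is within $r_t$ of $\mathcal S_t$, and
- each point of $\mathcal S_t$ is within $\Lambda r_t$ of $\mathcal E$.

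The event $A_0$ always holds.

**Confinement.** If $\mathcal S_j$ is nonempty, step (i) keeps the output within $\sum_{t>j}3r_t=3r_j$ of it, whatever happens later. Therefore
$$\operatorname{dist}(\widehat x_T,\mathcal E)\le(\Lambda+3)r_j\quad\text{on }A_j.\tag{B.1}$$

**One stage.** On $A_{j-1}$, each $x\in\mathcal C_j$ is within $(2\Lambda+3)r_j$ of some equilibrium $x^*$. In particular, $B(x,r_j)\subset B(x^*,(2\Lambda+4)r_j)$. A packing bound and (2.1) give
$$|\mathcal C_j|\le C_1,\qquad\operatorname{avg}_{B_{\mathcal X}(x,r_j)}b\le C_2b_*,\qquad\bar v\le C_2v_*.\tag{B.2}$$
Suppose in addition that stage $j$ is run, that
$$GC_2b_*\le r_j,\tag{B.3}$$
and that the bound of Lemma A.1 holds at every point of $\mathcal C_j$. We claim that $A_j$ holds.

Under these conditions $\|\widehat H-H\|\le(L+4)r_j$ on $\mathcal C_j$. Each equilibrium has a point $x\in\mathcal P_j$ within $r_j$. This point is within $3r_j$ of $\mathcal S_{j-1}$, so it lies in $\mathcal C_j$. Since $R$ is $(L+2)$-Lipschitz, its estimated residual is at most $(2L+6)r_j$, and it survives. Conversely, a survivor has $\|R(x)\|\le(3L+10)r_j$, so it lies within $\Lambda r_j$ of $\mathcal E$ by regularity. This proves the claim.

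**Budget.** Let $C_3=272G^4C_1C_2$ and $\varepsilon=C_3(b_*+v_*/\sqrt T)$. If $\varepsilon>1$, the theorem follows from $\operatorname{diam}\mathcal X\le1$. Otherwise let $J$ be the largest integer with $r_J\ge\varepsilon$. Then (B.3) holds for all $j\le J$.

For $j\le J$, on $A_{j-1}$, (B.2) gives $\sqrt q\le(C_2/C_3)\varepsilon/r_j\le1$ at each candidate. The cost of a candidate is
$$2mN\le68G^4Tq\big(1+\log_2(1/q)\big)\le136G^4T\sqrt q.$$
Since $\sum_{t\le J}\varepsilon/r_t\le2$, stages $1,\dots,j$ together cost at most $272G^4C_1C_2T/C_3=T$. Thus stage $j$ is run on $A_{j-1}$.

**Conclusion.** Each stage uses fresh samples, and $2^{-m}\le q^2$. Hence $\mathbb P(A_{j-1}\setminus A_j)\le C_1(\varepsilon/r_j)^4$ for $1\le j\le J$. By (B.1),
$$\mathrm{err}_T\le(\Lambda+3)^2\Big(r_J^2+\sum_{j=1}^J4r_j^2\,C_1\frac{\varepsilon^4}{r_j^4}\Big)\le(\Lambda+3)^2(4+6C_1)\,\varepsilon^2.\qquad\square$$

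### B.2 Proof of Corollary 4.5

Theorem 4.3 gives $\mathrm{err}_T\lesssim4^{-l\nu}+4^l/T$, which proves the first bound.

For the adaptive version, the confinement and one-stage arguments apply with the stencil of the current stage. We have $\bar v/r_j\lesssim2^{J_T}$. On $A_{j-1}$, each stage up to $j$ therefore costs $\mathcal O(4^{J_T}\log T)$. Their total cost is $\mathcal O(T/\log T)$, which is at most $T$ for large $T$.

Condition (B.3) holds whenever $C2^{-(J_T-j)\nu}\le2^{-j}$, for a constant $C$. It thus holds for all $j\le J:=\lfloor\nu J_T/(\nu+1)-C'\rfloor$, with another constant $C'\ge0$. Consequently $\mathbb P(A_J^c)\le C_1JT^{-2}$, and (B.1) gives
$$\mathrm{err}_T\lesssim4^{-J}+JT^{-2}\lesssim(\log^3T/T)^{\nu/(\nu+1)}.\qquad\square$$

### B.3 Proof of Theorem 4.8

By the Cauchy–Schwarz inequality and orthonormality,
$$\|\mu^l_x\|_{\rm TV}^2\le\sum_{\lambda_j\ge t_l}\|\nabla e_j(x)\|^2\le\xi^2t_l^{-\alpha}=\xi^24^l.$$
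Let $g=\sum_jg_je_j$ be a coordinate of $f$, and put $g^l=\sum_{\lambda_j\ge t_l}g_je_j$. Then $\mu^lg=\nabla g^l$.

**Part (i).** For $l'>l$, the Cauchy–Schwarz inequality gives
$$\|\nabla g^{l'}-\nabla g^l\|_\infty\le\xi\,t_l^{(\beta-\alpha)/2}\|g\|_\beta.$$
Since $g^l\to g$ in $L^2(\rho)$ and $\mathcal X$ is convex, $g^l$ converges in $C^1(\mathcal X)$. The limit equals $g$, because both are continuous and $\rho$ has full support. The stencils therefore have order $(\beta-\alpha)/\alpha$ at every point. Apply Corollary 4.5 and Proposition 4.1.

**Part (ii).** We have $\nabla g^l\to\nabla g$ in $L^2$. For $\beta>\alpha$, this was just shown. If $\beta>\gamma$ and $\rho$ has a density bounded away from zero, then $g^l\to g$ in $L^2$, and $\nabla g^l$ is Cauchy in $L^2$ by Assumption 4.7. Its limit is the weak gradient of the Lipschitz function $g$, which is $\nabla g$.

With $\nu=(\beta-\gamma)/\alpha$, summing a geometric series gives
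$$\sum_l4^{l\nu}\|\nabla g-\mu^lg\|_{L^2}^2\le\xi^2\sum_jg_j^2\lambda_j^{-\gamma}\sum_{l:\,t_l>\lambda_j}t_l^{-(\beta-\gamma)}\lesssim\|g\|_\beta^2.$$
By (F3), $\sum_l4^{l\nu}(\mathsf Mb_l)^2$ is integrable. So the stencils have order $\nu$ outside a null set $\mathcal N$, which does not depend on the tilt. By Proposition 4.1 and Lemma 4.2(i), almost every interior tilt is regular and has no equilibrium in $\mathcal N$. Corollary 4.5 completes the proof. □

### B.4 Proof of Theorem 4.9

The measure $\mu^l_x$ is supported in $B_{\mathcal X}(x,2^{-l})$ and is exact on polynomials of degree at most $D$. By rescaling, its density is $\mathcal O(2^{l(d+1)})$, uniformly in $x$. Hence $v_l\lesssim2^l$.

We show that the stencils have order $s_k-1$ outside an $\mathfrak m_k$-null set. Corollary 4.5, Proposition 4.1 and Lemma 4.2 then give all the assertions. It suffices to treat one coordinate $g$ of $f$, extended to a Sobolev function on $\mathbb R^d$.

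**An integrable measure of roughness.** For $j\in\mathbb Z$, define
$$\Delta_j(x)^2=\inf_{\deg P\le D}\operatorname{avg}_{B(x,2^{-j})}|g-P|^2,\qquad V=\sum_{j\in\mathbb Z}4^{js}\Delta_j^2.$$
Split $g=g_{\rm lo}+g_{\rm hi}$ at Fourier frequency $2^j$. The iterated Poincaré inequality on a ball gives
$$\Delta_j(x)^2\lesssim\operatorname{avg}_{B(x,2^{-j})}\Big(|g_{\rm hi}|^2+4^{-j(D+1)}\|\nabla^{D+1}g_{\rm lo}\|^2\Big).$$
Integrate in $x$ and use Plancherel's identity. Since $0<s<D+1$,
$$\int V\lesssim\int|\widehat g(\zeta)|^2\sum_j4^{js}\min\{1,(2^{-j}\|\zeta\|)^{2D+2}\}\,d\zeta\lesssim\int|\widehat g(\zeta)|^2\|\zeta\|^{2s}d\zeta<\infty.$$

**The exceptional set.** Put
$$Q(x)=\sup_{r>0}r^{-k}\int_{B(x,r)}V,\qquad\mathcal N_k=\{x\in\mathcal X:Q(x)=\infty\}.$$
For $k=0$, this set is empty. For $k>0$ and any $t>0$, each of its points is the center of a ball $B$ whose radius satisfies $r^k\le t^{-1}\int_BV$. By (F2), $\mathcal N_k$ has a cover by balls whose radii have $k$-th powers summing to at most $5^kt^{-1}\int V$. Letting $t\to\infty$ gives $\mathfrak m_k(\mathcal N_k)=0$.

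**Maximal function of $\Delta_j$.** We claim that, for $j\ge0$ and $x\in\mathcal X$,
$$\mathsf M\Delta_j(x)^2\lesssim4^{-js_k}Q(x).\tag{B.4}$$
By (2.1), it is enough to bound averages over full balls. If $r\ge2^{-j}$, then
$$\operatorname{avg}_{B(x,r)}\Delta_j^2\lesssim4^{-js}r^{k-d}Q(x)\le4^{-js_k}Q(x).$$
For smaller radii, take $y,y'\in B(x,2^{-j})$. Since $B(y,2^{-j})\subset B(y',2^{2-j})$, we have $\Delta_j(y)^2\le4^d\Delta_{j-2}(y')^2$. Averaging over $y'$ gives $\Delta_j(y)^2\lesssim4^{-js_k}Q(x)$ throughout $B(x,2^{-j})$. This proves (B.4).

**Bias.** For $y\in\mathcal X$, subtracting an arbitrary polynomial of degree at most $D$ shows that
$$\|\mu^{j+1}g(y)-\mu^jg(y)\|\lesssim2^j\Delta_j(y).$$
Subtracting the affine Taylor polynomial shows that $\mu^jg(y)\to\nabla g(y)$. Therefore $\|\nabla g-\mu^lg\|\lesssim\sum_{j\ge l}2^j\Delta_j$ on $\mathcal X$. By (B.4) and $s_k>1$,
$$\mathsf M\big(\|\nabla g-\mu^lg\|\big)(x)\lesssim2^{-l(s_k-1)}Q(x)^{1/2}.$$
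This is the required order outside $\mathcal N_k$. □

### B.5 Proof of Theorem 4.10

Take $\Theta\subset B(0,\varrho/2)$ as in (F4). We use a small constant $a>0$ and a deterministic, rapidly increasing sequence of budgets $T_j$. Put
$$h_j=T_j^{-1/(2s_k)},\qquad a_j=a2^{-j},\qquad\delta_j=a_jh_j^{s_k-1}.$$

**A random response.** Set $g_0=0$. Given the test game $g_{j-1}$, let $S_j=x_{g_{j-1}}(\Theta)$. By Lemma A.2(i), the $3h_j$-neighborhood of $S_j$ has volume $\mathcal O(h_j^{d-k})$. Mollify the indicator of the $2h_j$-neighborhood at scale $h_j$. The resulting function $\chi_j$ takes values in $[0,1]$, equals one near $S_j$, and vanishes outside the $3h_j$-neighborhood. Its derivatives of order $t$ are $\mathcal O(h_j^{-t})$.

Let $x^{(1)}$ denote the first coordinate of $x$. Set $g_j=g_{j-1}+\psi_j$, where $\psi_j$ is chosen uniformly at random from
$$0,\qquad a_jh_j^{s_k}\chi_j(x)\sin(x^{(1)}/h_j),\qquad a_jh_j^{s_k}\chi_j(x)\cos(x^{(1)}/h_j).$$
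For each integer $t\ge0$,
$$\|\psi_j\|_{C^t}\lesssim a_jh_j^{s_k-t},\qquad\|\psi_j\|_{W^t}\lesssim a_jh_j^{s-t},$$
with constants independent of $j$, $a$, $(T_j)$ and the earlier choices. Interpolation and $s_k\ge2$ give $\|\psi_j\|_{W^s}+\|\psi_j\|_{C^2}\lesssim a_j$. Thus $g=\lim_jg_j$ exists in $W^s\cap C^2$.

Choose $a\le n^{-1/2}$ so small that $g$ and all the $g_j$ have $\frac12$-Lipschitz gradients of supremum norm below $\varrho/4$. The construction then stays within the test games. Comparing with the zero response in Lemma A.2(i) shows that every $\theta\in\Theta$ is interior for all these games.

**Error at one scale.** Fix $\theta\in\Theta$ and condition on the first $j-1$ choices. One of the two nonzero options for $\psi_j$ has gradient of norm at least $\delta_j/\sqrt2$ at $x_{g_{j-1}}(\theta)$. Its supremum norm is at most $(nT_j)^{-1/2}$. Apply Lemma A.2(iii) to this option and the zero option. With conditional probability at least $1/3$,
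$$\mathrm{err}_{T_j}(g_j,\theta)\ge\delta_j^2/36.\tag{B.5}$$
Hence (B.5) holds for infinitely many $j$, almost surely.

**Later scales.** Since $s_k\ge2$, we have $\|g-g_j\|_{C^1}\lesssim h_{j+1}$. Parts (i) and (ii) of Lemma A.2, together with $\operatorname{diam}\mathcal X\le1$, give
$$|\mathrm{err}_{T_j}(g,\theta)-\mathrm{err}_{T_j}(g_j,\theta)|\le C\sqrt{T_j}\,h_{j+1},$$
where $C$ is independent of the random choices and of $(T_j)$. Choose the budgets so that the right side is at most $\delta_j^2/72$ and $\eta_{T_j}\le8^{-j}$. Whenever (B.5) holds,
$$\frac{\mathrm{err}_{T_j}(g,\theta)}{\eta_{T_j}T_j^{-(1-1/s_k)}}\ge\frac{a^22^j}{72}.$$
For each $\theta\in\Theta$, the limit superior is therefore infinite almost surely. By Fubini's theorem, some realization of $g$ has this property for $\mathfrak m_k$-almost every $\theta\in\Theta$. □

### B.6 Proof of Theorem 4.11

**Upper bound.** By (2.2), $H$ is bounded uniformly over $\mathfrak G$. One moment bound is therefore valid for all the tilts under consideration. Choose a stencil within a factor two of the infimum defining $\mathcal R_T$. The tilt $H(x)$ has the unique equilibrium $x$. Theorem 4.3, Proposition 4.1, (F1) and (F3) give
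$$\int_{H(\operatorname{int}\mathcal X)}\mathrm{err}_T(\theta)\,d\theta\lesssim\int_{\mathcal X}\Big((\mathsf Mb)^2+\frac{(\mathsf Mv)^2}T\Big)\lesssim\|b\|_{L^2}^2+\frac{\|v\|_{L^2}^2}T\lesssim\mathcal R_T.$$

The lower bound has three steps.

**Step 1: a least favorable family.** By the Arzelà–Ascoli theorem, there are $g_1,\dots,g_N\in\mathbb B$ such that each $g\in\mathbb B$ is within $T^{-1/2}$ of some $g_j$, uniformly in both value and gradient. For this pair,
$$\|\nabla g-\mu g\|\le\|\nabla g_j-\mu g_j\|+vT^{-1/2}\quad\text{on }\mathcal X.$$
Put $\Psi_j(\mu)=\|\nabla g_j-\mu g_j\|_{L^2}^2+\|v\|_{L^2}^2/T$. It follows that $\max_j\Psi_j(\mu)\ge\mathcal R_T/3$ for every stencil.

Each $\Psi_j$ is convex. So the set of vectors in $\mathbb R^N$ that dominate $(\Psi_j(\mu))_j$ for some $\mu$ is convex, and it is disjoint from $(-\infty,\mathcal R_T/3)^N$. Separating these sets gives a probability vector $\pi$ with
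$$\sum_j\pi_j\Psi_j(\mu)\ge\mathcal R_T/3\quad\text{for every stencil }\mu.\tag{B.6}$$
Let $\Gamma=(\sqrt{\pi_j}\,g_j)_{j\le N}$. For $a\in\mathbb R^N$, put $g_a=\langle a,\Gamma\rangle$, so that $\|g_a\|_{\mathcal G}\le\|a\|$. Define
$$\mathcal K=\{a:\|a\|\le1,\ \|g_a\|_\infty\le T^{-1/2}\},\qquad\omega(x)=\max_{a\in\mathcal K}\|\nabla g_a(x)\|.$$
The function $\omega$ is $1$-Lipschitz and at most $1$.

**Step 2: $\mathcal R_T\lesssim\int\omega^2+1/T$.** The set $\mathcal K$ is the polar of the compact convex set
$$\mathcal K'=\operatorname{conv}\big(B(0,1)\cup\sqrt T\,\Gamma(\mathcal X)\cup-\sqrt T\,\Gamma(\mathcal X)\big).$$
For each coordinate $c\in[d]$, we have $\langle a,\partial_c\Gamma(x)\rangle\le\omega(x)$ on $\mathcal K$. The bipolar theorem gives $\partial_c\Gamma(x)\in\omega(x)\mathcal K'$. This also holds when $\omega(x)=0$, because $\mathcal K$ is a neighborhood of zero. Hence there is a finitely supported signed measure $\sigma_{x,c}$ with
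$$\|\sigma_{x,c}\|_{\rm TV}\le\sqrt T\,\omega(x),\qquad\Big\|\partial_c\Gamma(x)-\int\Gamma\,d\sigma_{x,c}\Big\|\le\omega(x).$$

Partition $\mathcal X$ into finitely many Borel cells of diameter at most $T^{-1/2}$. On each cell, use the measures $(\sigma_{x,c})_c$ of one of its points. This defines a stencil. Since $\omega$ and $\partial_c\Gamma$ are $1$-Lipschitz, it satisfies, pointwise,
$$\sum_j\pi_j\|\nabla g_j-\mu g_j\|^2\le d(\omega+2T^{-1/2})^2,\qquad v\le1+d(\sqrt T\,\omega+1).$$
Substitution in (B.6) proves the claim.

**Step 3: $\mathfrak M_T\gtrsim\int\omega^2$.** Apply (F2) to the balls $B(x,\omega(x)/10)$ with $\omega(x)>0$. We obtain disjoint balls with centers $x_l$; write $\omega_l=\omega(x_l)$. Since $\omega\le\frac32\omega_l$ on the corresponding fivefold dilation,
$$\int\omega^2\lesssim\sum_l\omega_l^{d+2}.\tag{B.7}$$
Let $O_l$ be the interior of $B^\circ(x_l,\omega_l/10)$. Let $O_l'$ be the concentric ball of half the radius, namely $\varrho\omega_l/20$. Choose $a_l\in\mathcal K$ attaining $\omega_l$ at $x_l$. Then $\omega_l/2\le\|\nabla g_{a_l}\|\le2\omega_l$ on $O_l$.

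Put $\varepsilon=\min\{\varrho/100,n^{-1/2}\}$. For $z\in\mathbb R^N$ with $\|g_z\|_{\mathcal G}\le3$, the response $\varepsilon g_z$ defines a test game in $\mathfrak G$. Fix a learner, and write $x(z,\theta)$ and $e(z,\theta)$ for the equilibrium and the error in this game. Let $\varphi$ be the standard Gaussian density on $\mathbb R^N$. The sets $O_l$ are disjoint subsets of $\operatorname{int}\mathcal X$. The learner's worst integrated error is therefore at least $\sum_lI_l$, where
$$I_l=\iint\mathbf 1\{\|g_z\|_{\mathcal G}\le3,\ x(z,\theta)\in O_l\}\,e(z,\theta)\,\varphi(z)\,dz\,d\theta.$$

Consider the set
$$E_l=\{(z,\theta):\|g_z\|_{\mathcal G}\le2,\ \langle z,a_l\rangle\le0,\ x(z,\theta)\in O_l'\}.$$
On $E_l$, we have $\|g_{z+a_l}\|_{\mathcal G}\le3$ and $\varphi(z+a_l)\ge\frac12\varphi(z)$. By Lemma A.2(i), replacing $z$ with $z+a_l$ moves the equilibrium by at most $4\varepsilon\omega_l<\varrho\omega_l/20$, so it stays in $O_l$. Both $E_l$ and its translate by $(a_l,0)$ thus lie in the domain of $I_l$. Since $\|\varepsilon g_{a_l}\|_\infty\le(nT)^{-1/2}$, Lemma A.2(iii) gives
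$$3I_l\ge\iint_{E_l}\big(e(z,\theta)+e(z+a_l,\theta)\big)\varphi(z)\,dz\,d\theta\ge\frac{\varepsilon^2\omega_l^2}{36}\iint_{E_l}\varphi(z)\,dz\,d\theta.$$

Because $\mathcal G$ is a Hilbert space, $\int\|g_z\|_{\mathcal G}^2\varphi(z)\,dz\le1$. By Markov's inequality and symmetry, the first two conditions in $E_l$ hold with Gaussian probability at least $3/8$. For each such $z$, every point of $O_l'$ is the equilibrium of some tilt, and $\theta\mapsto x(z,\theta)$ is $2$-Lipschitz. The third condition therefore holds on a set of tilts of volume at least $2^{-d}\operatorname{vol}(O_l')$. Hence $I_l\gtrsim\omega_l^{d+2}$, and (B.7) proves the claim. None of these constants depends on $N$.

**Conclusion.** Step 3 did not use (B.6), so it applies to any finite family in $\mathbb B$ and any weights. Apply it to a single fixed nonconstant $g_1\in\mathbb B$. Then $\omega\ge T^{-1/2}\|\nabla g_1\|$, so $\mathfrak M_T\gtrsim1/T$. Together with Steps 2 and 3 for the family of Step 1, this gives $\mathfrak M_T\gtrsim\mathcal R_T$. □

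## C Proofs of Auxiliary Results

### C.1 Proof of Proposition 4.1

**Strongly monotone games.** Uniqueness of $x^*$ and the error bound are classical (Pang, 1987); we recall the argument for the bound. Let $y=x-R(x)$. The variational inequalities for the projection $y$ and for $x^*$ give
$$\langle R(x)-H(x)+H(x^*),\,y-x^*\rangle\ge0.$$
Substituting $y-x^*=x-x^*-R(x)$ yields $\tau\|x-x^*\|^2\le(1+L)\|R(x)\|\,\|x-x^*\|$.

**Almost every tilt.** The normal map
$$F(y)=H(\Pi y)+y-\Pi y$$
is Lipschitz on $\mathbb R^d$, and $F(y)-y$ is bounded. Let $Y=F^{-1}(\theta)$. The equilibrium set $\mathcal E_\theta$ of the tilted game equals $\Pi Y$, so $Y$ is nonempty. It is also compact.

By (F1), for almost every $\theta$, the map $F$ has an invertible derivative at every point of $Y$. Fix such a $\theta$. Near each $y^*\in Y$ we have $\|F(y)-\theta\|\ge c\|y-y^*\|$ for some $c>0$. The points of $Y$ are thus isolated, so $Y$ and $\mathcal E_\theta$ are finite. On the complement of $Y$, the ratio $\operatorname{dist}(y,Y)/\|F(y)-\theta\|$ is continuous, bounded near $Y$, and bounded near infinity. It is therefore bounded by some $\kappa'$.

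For $x\in\mathcal X$, put $y=x-H(x)+\theta$. The residual of the tilted game is $R_\theta(x)=x-\Pi y$, and
$$F(y)-\theta=H(\Pi y)-H(x)+R_\theta(x).$$
Consequently
$$\operatorname{dist}(x,\mathcal E_\theta)\le\|R_\theta(x)\|+\operatorname{dist}(y,Y)\le\big(1+\kappa'(1+L)\big)\|R_\theta(x)\|.\qquad\square$$

### C.2 Proof of Lemma 4.2

An equilibrium $x\in\operatorname{int}\mathcal X$ of the tilt $\theta$ satisfies $\theta=H(x)$. The tilts in (i) therefore lie in $H(\mathcal N)$, which is $\mathfrak m_k$-null by (F1).

For (ii), let $\Phi^\perp$ be the orthogonal complement of the directions of $\Phi$. An equilibrium $x\in\operatorname{relint}\Phi$ satisfies $\theta-H(x)\in\Phi^\perp$. Since $\dim\Phi\ge k$, the set $(\mathcal N\cap\Phi)\times\Phi^\perp$ is Lebesgue-null in the $d$-dimensional space $\operatorname{aff}\Phi\times\Phi^\perp$. Its image under the Lipschitz map $(x,w)\mapsto H(x)+w$ is null and contains all the tilts in (ii). □
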